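\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bd}{\mathbb{B}_d}
\newcommand{\cBd}{\bar{\mathbb{B}}_d}
\newcommand{\Sd}{\mathbb{S}_{d-1}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\QQ}{\mathbf{Q}_\pm}
\newcommand{\FF}{\mathbf{F}_\pm}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\Reg}{\mathbb{C}}
\newcommand{\Con}{\mathcal{C}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Continuity of Almost All Center-Outward Quantile Contours\\ of Arbitrary Distributions: Dimension Three Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

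\begin{document}
\maketitle

\begin{abstract}
Center-outward quantile contours are known to be continuous closed surfaces when the distribution has a convex support and a density locally bounded away from zero and infinity. Without these assumptions the quantile function can jump. We prove that, for \emph{every} probability measure in dimension $d=2$ or $3$, almost every contour is nevertheless a continuous image of the sphere. The exceptional orders have $(d-1)/2$-dimensional Hausdorff measure zero, and this exponent is optimal. If the contours are pairwise disjoint, as they are for every locally bounded density in the plane, the corresponding regions are topological balls. In each dimension $d\ge4$, by contrast, there is a continuous, almost everywhere positive density none of whose contours is path connected. In all dimensions, almost every contour has finite area and a parametrization of Sobolev class $W^{1,2}$.
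\end{abstract}

\noindent\textit{Keywords:} Optimal transportation; quantile contours; Sard's theorem; monotone maps; non-convex supports.

\section{Introduction: center-outward quantile regions and contours}

Interquantile intervals are among the simplest summaries of a univariate distribution, and their use requires no assumption on that distribution. Measure transportation provides a counterpart in $\R^d$, $d\ge2$, due to Chernozhukov et al.~\cite{CGHH} and Hallin et al.~\cite{HBCM}. The intervals become nested regions and their endpoints become contours, which are drawn and interpreted as closed curves or surfaces. One attraction of these contours is that they need not be convex, so that they can be used for curved or multimodal data.

Write $\Bd$ for the open unit ball and $\Sd$ for the unit sphere. Let $\UU_d$ be the spherical uniform distribution, under which direction and modulus are independent and uniform over $\Sd$ and $(0,1)$. For any Borel probability measure $\PP$ on $\R^d$, McCann's theorem \cite{McCann} yields a unique convex function $\psi:\Bd\to\R$ with $\psi(0)=0$ and $\nabla\psi\sharp\UU_d=\PP$. Conversely, every such convex function is the potential of some $\PP$. The \emph{center-outward quantile function} is the subdifferential $\QQ:=\partial\psi$, and the \emph{quantile region} and \emph{quantile contour} of order $r\in(0,1)$ are
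\begin{equation}\label{eq:def}
\Reg(r):=\QQ(r\cBd),\qquad \Con(r):=\QQ(r\Sd).
\end{equation}
As usual (see \cite{BGH2}), the whole subdifferential is retained where $\psi$ is not differentiable. We refer to the points of $\Bd$ as \emph{ranks}.

So far, continuity of the contours has been deduced from continuity of $\QQ$, through Caffarelli's theory of the Monge-Amp\`ere equation. Figalli \cite{Fi2} treated densities on $\R^d$ that are locally bounded away from zero and infinity. Del Barrio, Gonz\'alez-Sanz and Hallin \cite{BGH} considered such densities on convex supports. Under the latter assumptions, Wang and Li \cite{WL} recently proved that $\QQ$ is continuous on all of $\Bd$. They also showed that it is a homeomorphism when the median is interior to the support, which is automatic for $d\le3$ but not for $d\ge4$.

For non-convex supports this route is closed, since $\QQ$ may be discontinuous \cite{Ca,Chodosh}. Under density bounds, one still has regularity in the interior of the support \cite{BG}, or away from a closed null set \cite{FK}; see \cite{CLLLW,MR} for recent work on the size of the singular set. But that set can be a hypersurface which meets $r\Sd$ for a whole interval of orders $r$. These results do not describe what becomes of the contours that cross it.

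We study the contours directly, with no assumption on $\PP$. The answer depends on the dimension.
\begin{itemize}
\item If $d\le3$, then, for every $\PP$, the contour $\Con(r)$ is a continuous image of $\Sd$ for all $r$ outside a set of $(d-1)/2$-dimensional Hausdorff measure zero. If the contours are pairwise disjoint, the regions of these orders are topological balls (Theorem~\ref{th:main}). In the plane, any locally bounded density has disjoint contours, so almost all of them are Jordan curves. For $d=3$, disjointness remains a hypothesis.
\item If $d\ge4$, this fails as soon as either the lower bound on the density or the convexity of the support is dropped. There is a continuous, almost everywhere positive density for which no contour is path connected. There are also nearly constant H\"older densities, on the union of a ball and a shell, for which this happens on an interval of orders (Theorem~\ref{th:counter}).
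\item In every dimension and for every $\PP$, almost every contour has a parametrization in $W^{1,2}$. For $d\ge4$, its discontinuities have $(d-3)$-dimensional Hausdorff measure zero (Theorem~\ref{th:main}).
\end{itemize}

Our starting point is the last lemma of \cite{BGH}, on ``lighthouse convexity'': from each point of a contour, a ray escapes without meeting the region again. We parametrize the contour by the points where these rays hit a large sphere. The parametrization can break down only if, for some rank $u$, the set $\QQ(u)$ contains a segment parallel to $u$. What is needed, then, is a Sard theorem for such ranks. The classical one does not apply, since the inverse of $\QQ$ need not even be continuous. Monotonicity provides a quadratic inequality instead (Lemma~\ref{lem:quad}).

This strategy is inspired by the work of Ferry \cite{Ferry} and Fu \cite{Fu} on the level sets of distance functions, where an inequality of the same form leads to the same threshold and exponent. Our counterexamples adapt the constructions of Whitney \cite{Whitney} and Ferry.

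Section~\ref{sec2} contains the main result and the counterexamples. Section~\ref{sec3} gives a sharp bound on the mean area of the contours and a Glivenko-Cantelli theorem for their parametrizations. It also shows that, in any dimension, a generic shift of the center of the reference spheres restores continuity for all but countably many radii.

\section{Regularity of center-outward quantile contours}\label{sec2}

\subsection{A parametrization of the contours}

We denote Lebesgue measure by $\ell_d$ and $s$-dimensional Hausdorff measure by $\Ha^s$. The following facts can be found in \cite{Rock}. For $u\in\Bd$, the set $\partial\psi(u)$ is nonempty and convex. The graph of $\partial\psi$ over a compact subset of $\Bd$ is compact, and
\begin{equation}\label{eq:mono}
\langle x-x',u-u'\rangle\ge0\qquad\text{for } x\in\partial\psi(u),\ x'\in\partial\psi(u').
\end{equation}
Extend $\psi$ to a lower semicontinuous convex function equal to $+\infty$ outside $\cBd$. Its Legendre transform $\varphi$ is finite on $\R^d$, and the center-outward distribution function $\FF:=\partial\varphi$ is the inverse of $\partial\psi$. Every $w\in\R^d$ has a unique decomposition
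\begin{equation}\label{eq:minty}
w=J(w)+\Pi(w)\qquad\text{with }\ \Pi(w)\in\partial\psi(J(w)).
\end{equation}
Both $J$ and $\Pi$ are $1$-Lipschitz gradients of convex functions. This is Minty's parametrization of the graph of $\partial\psi$; see also \cite{AA}.

\begin{Lemma}\label{lem:disjoint}
The contours are pairwise disjoint if and only if $\psi$ is strictly convex on $\Bd$. In that case the sets $\QQ(u)$, $u\in\Bd$, are pairwise disjoint, and $\PP(\Reg(r))=r$ for all $r$. This holds whenever $d=2$ and $\PP$ has a locally bounded density.
\end{Lemma}

\begin{proof}
The sets $\{u\in\Bd:x\in\partial\psi(u)\}$ are the convex sets along which $\psi$ touches its supporting affine functions. One of them contains a nondegenerate segment exactly when $\psi$ is not strictly convex, and such a segment meets several spheres $r\Sd$. This proves the equivalence and the disjointness of the sets $\QQ(u)$. In the strictly convex case, $\nabla\psi(u)\in\Reg(r)$ if and only if $|u|\le r$, whence $\PP(\Reg(r))=r$.

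Let $d=2$ and let $\Lambda$ bound the density on $\Reg(r)$. For compact $A\subset r\mathbb B_2$,
$$\Lambda\,\ell_2(\partial\psi(A))\ge\PP(\partial\psi(A))\ge\UU_2(A)\ge\ell_2(A)/2\pi .$$
By a theorem of Alexandrov (see \cite[Section 2.5]{Fi}), a convex function of two variables whose Monge-Amp\`ere measure dominates a positive multiple of $\ell_2$ is strictly convex.
\end{proof}

Call a rank $u\ne0$ \emph{critical} if $\partial\psi(u)$ contains a nondegenerate segment parallel to $u$. Call an order $r$ \emph{critical} if it is the modulus of a critical rank, and \emph{regular} otherwise. At a regular order, $\QQ$ may still have many jumps on $r\Sd$.

Fix $r\in(0,1)$ and $R$ such that $\Reg(r)\subset R\,\Bd$. Consider the compact set
$$\Gamma_r:=\{(u,x):|u|=r,\ x\in\partial\psi(u)\}.$$
For $(u,x)\in\Gamma_r$, the ray $\{x+tu:t>0\}$ meets $R\,\Sd$ at exactly one point $e(u,x)$, and $e$ is Lipschitz on $\Gamma_r$. Define the \emph{lighthouse parametrization}
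$$\XX_r(\xi):=\{x:\ e(u,x)=\xi\text{ for some }u\text{ with }(u,x)\in\Gamma_r\},\qquad \xi\in R\,\Sd .$$
The union of these sets is $\Con(r)$. Let $D_r$ be the set of $\xi$ for which $\XX_r(\xi)$ has more than one point. These definitions and the next two lemmas use only the convexity of $\psi$ on a neighborhood of $r\cBd$.

\begin{Lemma}\label{lem:param}
(i) Each $\XX_r(\xi)$ is a point, or a segment parallel to $u$ in some $\partial\psi(u)$ with $|u|=r$. The contour $\Con(r)$ is connected.

(ii) If $r$ is regular, $\XX_r$ is a continuous map from $R\,\Sd$ onto $\Con(r)$.

(iii) If $r$ is regular and $\psi$ is strictly convex, $\XX_r$ is a homeomorphism, and $\Reg(r)$ is homeomorphic to $\cBd$, with boundary $\Con(r)$.
\end{Lemma}

\begin{proof}
Given $\xi\in R\,\Sd$, let $u$ maximize $\langle\xi,\cdot\rangle-\psi$ over $r\cBd$. Then $\xi=x+tu$ with $x\in\partial\psi(u)$ and $t\ge0$, where $t=0$ if $|u|<r$. Since $\xi\notin\Reg(r)$, we have $t>0$ and $|u|=r$. Thus $e$ is onto.

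If $(u,x),(u',x')\in\Gamma_r$ and $x+tu=x'+t'u'$ with $t,t'>0$, then
\begin{equation}\label{eq:rays}
0\le\langle x-x',u-u'\rangle=\langle t'u'-tu,u-u'\rangle=-\tfrac12(t+t')\,|u-u'|^2 .
\end{equation}
So $u=u'$, and $\XX_r(\xi)$ is the intersection of one convex set $\partial\psi(u)$ with $\{\xi-tu:t>0\}$. The continuous map $e$ from the compact set $\Gamma_r$ onto the sphere therefore has connected fibers. Hence $\Gamma_r$ and its projection $\Con(r)$ are connected. This proves (i). If $r$ is regular, $e$ is injective, hence a homeomorphism, and (ii) follows.

For regular $r$, \eqref{eq:rays} also shows that $(u,x,t)\mapsto x+tu$ embeds $\Gamma_r\times[\frac12,\frac32]$ in $\R^d$. The image of $\Gamma_r\times\{1\}$ is $\{|J|=r\}$, which is thus a topological sphere with a two-sided collar. Its complement is the disjoint union of the nonempty open sets $\{|J|<r\}$ and $\{|J|>r\}$. These must be its two complementary components, and the first one is bounded. By the generalized Schoenflies theorem \cite{Brown1}, a sphere with a two-sided collar bounds a topological ball, so $\{|J|\le r\}$ is homeomorphic to $\cBd$. If $\psi$ is strictly convex, $\Pi$ is injective on this ball. It maps the ball onto $\Reg(r)$ and its boundary onto $\Con(r)$. Invariance of domain completes the proof of (iii).
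\end{proof}

Let $\psi_k$ be convex functions on a neighborhood of $r\cBd$. We say that they \emph{approach $\psi$ on $r\cBd$} if the following holds along every subsequence: whenever $u_k\to u$ in $r\cBd$ and $x_k\in\partial\psi_k(u_k)$, the sequence $(x_k)$ is bounded and its cluster points lie in $\partial\psi(u)$. Pointwise convergence on a neighborhood of $r\cBd$ is sufficient \cite[Theorem 24.5]{Rock}. We write $\XX^{(k)}_r$ for the parametrization associated with $\psi_k$.

\begin{Lemma}\label{lem:stab}
Let $\psi_k$ approach $\psi$ on $r\cBd$. Every open set containing $\Reg(r)$ contains $\partial\psi_k(r\cBd)$ for large $k$. If $\xi_k\to\xi\notin D_r$ and $x_k\in\XX_r^{(k)}(\xi_k)$, then $x_k\to\XX_r(\xi)$. In particular, $\XX_r$ is continuous at every point outside $D_r$.
\end{Lemma}

\begin{proof}
The first claim follows from the compactness of $r\cBd$. For the second, write $\xi_k=x_k+t_ku_k$ with $|u_k|=r$, $x_k\in\partial\psi_k(u_k)$ and $t_k>0$. The sequence $(u_k,x_k,t_k)$ is bounded. Any cluster point satisfies $(u,x)\in\Gamma_r$ and $\xi=x+tu$, with $t>0$ because $|x|<R$. Hence $x=\XX_r(\xi)$. The last claim is the case $\psi_k=\psi$.
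\end{proof}

\subsection{Some estimates for monotone maps}

The key observation is that, between critical ranks, the order varies only quadratically in the distance between the quantiles.

\begin{Lemma}\label{lem:quad}
Let $h>0$, $x\pm hu\in\partial\psi(u)$ and $x'\pm hu'\in\partial\psi(u')$. Then
$$|u-u'|\le h^{-1}|x-x'|\qquad\text{and}\qquad \big||u|^2-|u'|^2\big|\le h^{-2}|x-x'|^2 .$$
\end{Lemma}

\begin{proof}
Applying \eqref{eq:mono} to $x-hu$ and $x'-hu'$ gives $h|u-u'|^2\le\langle x-x',u-u'\rangle$, whence the first bound. Applying it to $x\pm hu$ and $x'\mp hu'$ gives
$$h\big||u|^2-|u'|^2\big|\le\langle x-x',u-u'\rangle\le h^{-1}|x-x'|^2 .\qedhere$$
\end{proof}

The next lemma is of a classical type (compare \cite{Bates,Ferry,Fu}). We include a proof, because the case $d=3$ needs its endpoint form.

\begin{Lemma}\label{lem:sard}
Let $E\subset\R^n$ be bounded, and let $f:E\to\R$ satisfy $|f(y)-f(z)|\le M|y-z|^2$ for all $y,z\in E$. Then $\Ha^{n/2}(f(E))=0$. If $n\ge2$, then also $\Ha^{n-2}(f^{-1}(t))=0$ for almost every $t$.
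\end{Lemma}

\begin{proof}
Extending $f$ by continuity, we may take $E$ compact. For $\delta\in(0,1)$, consider the closed cubes $T$ of a grid of mesh $\delta$ that meet $E$. There are at most $C\delta^{-n}$ of them. Let $I_T$ be the smallest interval containing $f(E\cap T)$, so that $|I_T|\le nM\delta^2$.

Fix an integer $m\ge1$ and divide each $T$ into $m^n$ equal closed subcubes. Call $T$ \emph{full} if all its subcubes meet $E$. Two points of $E$ in a full cube can be linked through points of $E$ in at most $m$ steps, each of length at most $2\sqrt n\,\delta/m$. Hence $|I_T|\le4nM\delta^2/m$ for full cubes.

A cube that is not full has a subcube contained in $\{0<\mathrm{dist}(\cdot,E)\le\sqrt n\,\delta\}$. The volume of this set tends to zero with $\delta$, so there are only $o(\delta^{-n})$ such cubes. Thus, for every $s>0$,
$$\limsup_{\delta\to0}\sum_T\delta^{n-2s}|I_T|^s\le C(4nM/m)^s .$$
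The left-hand side does not depend on $m$, so it is zero. The choice $s=n/2$ gives the first claim.

The choice $s=1$ shows that $\delta^{n-2}\sum_T\mathbf 1_{I_T}$ tends to zero in $L^1(\R)$, hence almost everywhere along a sequence of meshes. Since $f^{-1}(t)$ is covered by the cubes $T$ with $t\in I_T$, the second claim follows.
\end{proof}

Finally, we bound the energy of the parametrization for smooth potentials. The bound involves only the size of the region. Here $\|\cdot\|$ is the operator norm.

\begin{Lemma}\label{lem:energy}
Let $\psi$ be smooth, with positive definite Hessian, on a neighborhood of $r_0\cBd$, and let $|\nabla\psi|<R/2$ on $r_0\cBd$. Then, with $c_d:=8\cdot4^d\,\ell_d(\Bd)$,
\begin{equation}\label{eq:energy}
\int_0^{r_0}\!\!\int_{R\,\Sd}\|D\XX_r\|^2\,d\Ha^{d-1}\,dr\le c_d\,r_0\,R^{d-1}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $u=r\theta$ with $|\theta|=1$, $x=\nabla\psi(u)$, and $\xi=e(u,x)=x+tu$. In the splitting $\R^d=\theta^\perp\oplus\R\theta$, write
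$$D^2\psi(u)=\begin{pmatrix}A&b\\ b^\top&c\end{pmatrix},\qquad\text{so that }\ c\ge b^\top A^{-1}b .$$
When $u$ moves on $r\Sd$ with velocity $v\in\theta^\perp$, the velocity of $x$ is $Av+\langle b,v\rangle\theta$. The projection on $\theta^\perp$ of the velocity of $\xi$ is $(A+tI)v$. By Lemma~\ref{lem:param}, the map $u\mapsto\xi$ is therefore a diffeomorphism from $r\Sd$ onto $R\,\Sd$, and
$$\|D\XX_r(\xi)\|^2\le1+|(A+tI)^{-1}b|^2 .$$
The Jacobian of $u\mapsto\xi$ is $R\det(A+tI)/\langle\xi,\theta\rangle$. It is at most $2\det(A+tI)$, because $\langle\xi,\theta\rangle^2\ge R^2-|x|^2$.

For $\lambda>0$ we have $\lambda^{-1}-(\lambda+t)^{-1}\ge t(\lambda+t)^{-2}$. Applying this to the eigenvalues of $A$ yields
\begin{align*}
\det(D^2\psi+tI)&=\det(A+tI)\,\big(t+c-b^\top(A+tI)^{-1}b\big)\\
&\ge t\,\det(A+tI)\,\big(1+|(A+tI)^{-1}b|^2\big).
\end{align*}

Now let $a\le r_0$ and $a/2\le r\le a$. Since $tr=|\xi-x|\in[R/2,3R/2]$, we have $R/(2a)\le t\le\tau:=3R/a$. Consequently,
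$$\int_{a/2}^{a}\int_{R\,\Sd}\|D\XX_r\|^2\,d\Ha^{d-1}dr\le\frac{4a}R\int_{a\Bd}\det(D^2\psi+\tau I)\,du\le\frac{4a}R\,(4R)^d\,\ell_d(\Bd).$$
The last step holds because $u\mapsto\nabla\psi(u)+\tau u$ maps $a\Bd$ injectively into $4R\,\Bd$. Summing over $a=2^{-j}r_0$, $j\ge0$, gives \eqref{eq:energy}.
\end{proof}

\subsection{Main result}

\begin{Theorem}\label{th:main}
Let $\PP$ be any Borel probability measure on $\R^d$, $d\ge2$.

(i) If $d\le3$, the set of critical orders has $\Ha^{(d-1)/2}$-measure zero. For every other order $r$, hence for almost every $r$, the contour $\Con(r)$ is a continuous image of $\Sd$. If the contours are pairwise disjoint, then, for these orders, $\Con(r)$ is a topological sphere and is the boundary of the topological ball $\Reg(r)$.

(ii) Let $r_0\in(0,1)$ and $\Reg(r_0)\subset(R/2)\,\Bd$. For almost every $r\le r_0$, the discontinuity set $D_r$ of $\XX_r$ is empty if $d\le3$, and satisfies $\Ha^{d-3}(D_r)=0$ if $d\ge4$. Moreover, $\XX_r\in W^{1,2}(R\,\Sd;\R^d)$ for almost every $r\le r_0$, and \eqref{eq:energy} holds.
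\end{Theorem}

\begin{proof}
For $h>0$, let $E_h$ be the set of $x$ such that $x\pm hu\in\partial\psi(u)$ for some $u\in\Bd\setminus\{0\}$. By Lemma~\ref{lem:quad}, this $u=u(x)$ is unique and is a Lipschitz function of $x\in E_h$. Consider the countably many sets
$$E=E_{1/k}\cap k\,\Bd\cap\{x:x_i=q\},\qquad k\ge1,\quad 1\le i\le d,\quad q\in\mathbb Q .$$
The relative interior of any nondegenerate segment meets one of the hyperplanes $\{x_i=q\}$. Hence, if $u$ is critical, each nondegenerate segment in $\partial\psi(u)$ parallel to $u$ contains a point $x$ of some set $E$, with $u(x)=u$.

Each $E$ lies in a hyperplane. By Lemma~\ref{lem:quad}, we can apply Lemma~\ref{lem:sard} to $f(x)=|u(x)|^2$ on $E$, with $n=d-1$. Since $r\mapsto r^2$ is locally bi-Lipschitz on $(0,1)$, the critical orders form an $\Ha^{(d-1)/2}$-null set. For $d\le3$ this set is Lebesgue-null. The rest of (i) follows from Lemmas~\ref{lem:disjoint} and~\ref{lem:param}, as does the emptiness of $D_r$ for $d\le3$.

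In general, Lemma~\ref{lem:param}(i) shows that $D_r$ is covered by the images of the sets $E\cap f^{-1}(r^2)$ under the Lipschitz maps $x\mapsto e(u(x),x)$. For $d\ge4$, the second part of Lemma~\ref{lem:sard} therefore gives $\Ha^{d-3}(D_r)=0$ for almost every $r$.

It remains to prove the Sobolev bound. Let $\psi_k$ be the mollification of $\psi$ at scale $1/k$, plus $|u|^2/k$. These functions approach $\psi$ on $r_0\cBd$, so Lemma~\ref{lem:energy} applies to them for large $k$. For almost every $r$, the set $D_r$ is $\Ha^{d-1}$-null. Lemma~\ref{lem:stab} and dominated convergence then give $\XX_r^{(k)}\to\XX_r$ in $L^2$. By Fatou's lemma,
$$\int_0^{r_0}\liminf_{k\to\infty}\int_{R\,\Sd}\|D\XX^{(k)}_r\|^2\,d\Ha^{d-1}\,dr\le c_d\,r_0\,R^{d-1}.$$
Weak compactness in $W^{1,2}$ and lower semicontinuity of the convex energy complete the proof.
\end{proof}

The threshold in (i) matches the Sobolev embedding of $W^{1,2}(\Sd)$. For $d=2$, part (ii) shows that almost every $\XX_r$ is $\frac12$-H\"older and has finite length. For $d=3$ the embedding just fails, and continuity comes from Lemma~\ref{lem:sard}. Together with Lemma~\ref{lem:disjoint}, the theorem gives the following statement, which involves neither the support nor a lower bound on the density.

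\begin{Corollary}\label{cor:plane}
Let $\PP$ have a locally bounded density on $\R^2$. Its contours are pairwise disjoint. For all $r$ outside an $\Ha^{1/2}$-null set, $\Con(r)$ is a Jordan curve bounding the region $\Reg(r)$, which has probability $r$. Almost all of these curves have finite length.
\end{Corollary}

\subsection{Counterexamples in dimension four and higher}

We now show that both the exponent and the restriction on the dimension in Theorem~\ref{th:main}(i) are sharp. The contours we construct oscillate near a critical rank like the graph of $\sin(1/|y|)$ near $y=0$.

\begin{Lemma}\label{lem:wild}
Let $\psi$ be strictly convex, $r\in(0,1)$ and $z\in\Sd$. Let $N_k$ be open neighborhoods of $z$ in $\Sd$ with diameters tending to zero, and let $A_0,A_1\subset\R$ be disjoint closed sets. Assume that, for all large $k$,
$$\langle x,\theta\rangle\in A_{k\bmod2}\qquad\text{whenever }\theta\in\partial N_k\text{ and }x\in\partial\psi(r\theta).$$
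Then $\Con(r)$ is not path connected.
\end{Lemma}

\begin{proof}
By strict convexity, $\Con(r)$ is homeomorphic to $\Gamma_r$. Suppose that $(r\theta(t),x(t))$, $0\le t\le1$, is a path in $\Gamma_r$ with $\theta(0)=z\ne\theta(1)$. Let $t_0$ be the last time at which $\theta=z$. For any $t_1>t_0$, the path $\theta$ crosses $\partial N_k$ during $(t_0,t_1)$ for all large $k$. By continuity, $\langle x(t_0),z\rangle$ belongs to both $A_0$ and $A_1$, which is impossible.
\end{proof}

To produce this behavior at many orders at once, we add alternating walls to a function of Whitney's type.

\begin{Lemma}\label{lem:whitney}
For each $n\ge1$ there exist a compactly supported $f\in C^2(\R^n)$, a compact Lebesgue-null set $Z\subset[-1,1]^n$ with $f(Z)\subset[0,1]$, and $\lambda,\mu\in(0,1)$, with the following property. Every $z\in Z$ lies in open cubes $N_k$ of side $\lambda^k$, $k\ge1$, such that
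\begin{equation}\label{eq:walls}
(-1)^k\big(f(y)-f(z)\big)\ge\mu^k\qquad\text{for } y\in\partial N_k .
\end{equation}
If $n\ge3$ and $\alpha\in(0,1)$, we can arrange that $f\in C^{n-1,\alpha}$ and $f(Z)=[0,1]$. If $n\le2$, the Hausdorff dimension of $f(Z)$ can be made arbitrarily close to $n/2$.
\end{Lemma}

\begin{proof}
Let $m\ge2$ be an integer, $L=m^n$ and $\lambda=1/(8m)$. Take $\mu>0$ with $\mu<\lambda^2$ and $\mu\le1/L$. Put $T=[-1,1]^n$, and place $L$ disjoint cubes $c_i+\lambda T$, $0\le i<L$, inside $\frac14T$. Iterating this pattern gives, for each word $\mathbf i=(i_1,\dots,i_k)$, a cube $c_{\mathbf i}+\lambda^kT$ of generation $k$. Let $Z$ be the limiting Cantor set. It is Lebesgue-null, since $L\lambda^n<1$.

Take smooth functions $\beta_1,\beta_2$ supported in the interior of $T$. We require $\beta_1=1$ on $\frac12T$, $\beta_2=0$ on $\frac14T$, and $\beta_2=1$ on the boundary of $\frac12T$. Set
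$$f(y):=\sum_{k\ge1}\mu^k\sum_{\mathbf i=(i_1,\dots,i_k)}\big(i_k\beta_1+2(-1)^k\beta_2\big)\Big(\frac{y-c_{\mathbf i}}{\lambda^k}\Big).$$
The terms of a given generation have disjoint supports. Hence the series converges in $C^2$, and it converges in $C^{j,\alpha}$ if $\mu<\lambda^{j+\alpha}$.

If $z\in Z$ has address $(i_1,i_2,\dots)$, then $f(z)=\sum_l i_l\mu^l$. Let $N_k$ be the interior of $c_{(i_1,\dots,i_k)}+\frac12\lambda^kT$. On $\partial N_k$, all later generations vanish, and
$$f-f(z)=2(-1)^k\mu^k-\sum_{l>k}i_l\mu^l .$$
Since $L\mu\le1$, the last sum lies in $[0,\mu^k]$. This gives \eqref{eq:walls}.

The set $f(Z)$ is a self-similar subset of $[0,1]$ of dimension $\log L/\log(1/\mu)$, and it equals $[0,1]$ when $\mu=1/L$. For $n\ge3$, take $\mu=1/L$, with $m$ so large that $m^{-n}<(8m)^{-(n-1+\alpha)}$. For $n\le2$, take $\mu=1/(65m^2)$ and let $m\to\infty$.
\end{proof}

\begin{Theorem}\label{th:counter}
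(i) For every $d\ge2$, there is a bounded continuous density on $\R^d$, positive outside a closed Lebesgue-null set and with pairwise disjoint contours, for which the set
$$\{r\in(0,1):\ \Con(r)\text{ is not path connected}\}$$
has Hausdorff dimension $(d-1)/2$ if $d\le3$, and is all of $(0,1)$ if $d\ge4$.

(ii) Let $d\ge4$, $\alpha\in(0,1)$ and $\mathcal X=\{|x|<1\}\cup\{2<|x|<3\}$. There are probability densities on $\mathcal X$, of class $C^{d-4,\alpha}(\bar{\mathcal X})$ and arbitrarily close to the uniform density in the supremum norm, whose contours are pairwise disjoint and fail to be path connected for all orders in a nondegenerate interval.
\end{Theorem}

\begin{proof}
Put $n=d-1$. On the half-ball $\{u\in\Bd:u_d>0\}$ we use the coordinates $\rho=|u|$ and $y=(u_1,\dots,u_{d-1})/u_d\in\R^n$. In particular, $y$ identifies the upper hemisphere with $\R^n$. We write $\varrho$ for the density of $\UU_d$.

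\medskip\noindent\emph{Part (i): the potential.} Let $\psi_0$ be the potential of the density $p_0$ proportional to $|x|^2e^{-|x|^2}$. Then $\nabla\psi_0(u)=q(|u|)\,u/|u|$, where $q$ is smooth on $(0,1)$, $q'>0$, $q(0+)=0$ and $q(1-)=\infty$. Thus $D^2\psi_0$ is positive definite on $\Bd\setminus\{0\}$.

Cover $(0,1)$ by a locally finite family of nondegenerate intervals $[a_j,a_j+b_j]\subset(0,1)$, $j\ge1$. Take $f_j$ and $Z_j$ from Lemma~\ref{lem:whitney}, translated by $5j$ along the first axis. We choose them with $f_j(Z_j)=[0,1]$ if $d\ge4$, and with $\dim f_j(Z_j)\to n/2$ if $d\le3$. Let $w_j\in C^\infty(\R^n)$ be positive outside $Z_j$ and vanish to infinite order on $Z_j$. Put
$$g_j(u):=\rho-a_j-b_jf_j(y),\qquad K_j:=\{u:\ g_j(u)=0,\ y\in Z_j\}.$$
The sets $K_j$ are compact and disjoint. Choose smooth cutoffs $\chi_j$ equal to $1$ near $K_j$. Their supports can be taken to be disjoint compact subsets of the half-ball, forming a locally finite family in $\Bd\setminus\{0\}$. With $H(t)=t+t^{3/2}$, define
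$$\phi_j:=\chi_j\,H\Big(\sqrt{g_j^2+w_j(y)^2}\Big),\qquad\psi:=\psi_0+\sum_{j\ge1}\epsilon_j\phi_j .$$

Outside $K_j$, the function $\phi_j$ is $C^2$. Near $K_j$, it is a convex function of the $C^2$ map $(g_j,w_j)$. It is therefore Lipschitz, and its distributional Hessian is bounded below. We choose $\epsilon_j>0$ so small that $\frac12\psi_0+\epsilon_j\phi_j$ is convex and $\epsilon_j\phi_j$ is $2^{-j}$-Lipschitz. Since the supports are disjoint, $\psi-\frac12\psi_0$ is convex. Hence $\psi$ is strictly convex, and $\PP:=\nabla\psi\sharp\UU_d$ has disjoint contours.

\medskip\noindent\emph{Part (i): the density.} The set $O:=\Bd\setminus(\{0\}\cup\bigcup_jK_j)$ is open and has full measure in $\Bd$. The gradient $\nabla\psi$ is a $C^1$ diffeomorphism from $O$ onto an open set $O'$. So $\PP$ has a density $p$ which vanishes outside $O'$, is continuous on $O'$, and satisfies
\begin{equation}\label{eq:dens}
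0<p(\nabla\psi(u))=\frac{\varrho(u)}{\det D^2\psi(u)}\le2^dp_0(\nabla\psi_0(u)),\qquad u\in O .
\end{equation}
In particular, $p$ is bounded.

The radial derivative of $\psi$ is at least $q(|u|)-1$, which tends to infinity at the boundary. Hence $\psi-\langle x,\cdot\rangle$ attains its minimum in $\Bd$ for every $x$, that is, $\partial\psi(\Bd)=\R^d$. The Lipschitz bounds give $\partial\psi(0)=\{0\}$. For $u\in K_j$, a first-order expansion gives
$$\partial\psi(u)=\{\nabla\psi_0(u)+s\,\epsilon_j\nabla g_j(u):|s|\le1\}.$$
Thus $\partial\psi(K_j)$ is a $C^1$ image of the null set $Z_j\times[-1,1]$, and $\R^d\setminus O'$ is a closed null set.

To check continuity on that set, let $u_k\in O$ and $\nabla\psi(u_k)\to x\notin O'$. The points $u_k$ stay in a compact subset of $\Bd$. They therefore converge to the unique $u$ with $x\in\partial\psi(u)$, and $u\notin O$. If $u=0$, then $p(\nabla\psi(u_k))\to0$ by \eqref{eq:dens}, since $p_0(0)=0$. If $u\in K_j$, then, at the points $u_k$ for large $k$,
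$$\partial_\rho^2\phi_j\ge\tfrac34\,(g_j^2+w_j^2)^{-1/4}\longrightarrow\infty .$$
As $D^2\psi\ge\frac12D^2\psi_0$, this forces $\det D^2\psi(u_k)\to\infty$, and again $p(\nabla\psi(u_k))\to0$. So $p$ is continuous on $\R^d$.

\medskip\noindent\emph{Part (i): the contours.} Let $z\in Z_j$ and $r=a_j+b_jf_j(z)$. Consider the points with $\rho=r$ and $y\in\partial N_k$. By \eqref{eq:walls}, $g_j$ has the sign of $(-1)^{k+1}$ there, and $|g_j|\ge b_j\mu^k$. Since $w_j$ vanishes to infinite order at $z$, we have $w_j\le|g_j|$ at these points for large $k$. Then
$$\partial_\rho\psi-q(r)=\epsilon_j\,H'\Big(\sqrt{g_j^2+w_j^2}\Big)\frac{g_j}{\sqrt{g_j^2+w_j^2}}$$
has the sign of $(-1)^{k+1}$ and modulus at least $\epsilon_j/\sqrt2$. By Lemma~\ref{lem:wild}, $\Con(r)$ is not path connected.

This applies to every $r\in\bigcup_j(a_j+b_jf_j(Z_j))$. For $d\ge4$ this union is $(0,1)$. For $d\le3$ it has dimension $n/2$, and Theorem~\ref{th:main}(i) provides the matching upper bound.

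\medskip\noindent\emph{Part (ii).} Put $V=1+3^d-2^d$ and $r_*=1/V$. Define $\eta_\pm$ by
$$\eta_-'(\rho)=(V\rho)^{1/d},\qquad\eta_+'(\rho)=(V\rho+2^d-1)^{1/d},\qquad\eta_-(0)=0,\qquad\eta_+(r_*)=\eta_-(r_*).$$
Then $\eta_-'(r_*)=1$, $\eta_+'(r_*)=2$ and $\eta_+'(1)=3$. Away from the origin, both functions $\eta_\pm(|u|)$ have positive definite Hessians, with determinant $\ell_d(\mathcal X)\varrho(u)$. Their maximum is the potential of the uniform distribution on $\mathcal X$. We perturb the sphere $r_*\Sd$ along which its gradient jumps.

Take $f\in C^{d-2,\alpha}$ with $f(Z)=[0,1]$ from Lemma~\ref{lem:whitney}. View it as a function on $\Sd$ that vanishes outside the upper hemisphere. For small $b>0$, the hypersurface
$$\Sigma_b:=\{(r_*+bf(\theta))\,\theta:\theta\in\Sd\}$$
is convex, with positive principal curvatures. Let $\delta_b$ be the signed distance to it, negative inside. On a fixed annulus around $r_*\Sd$, the function $\delta_b$ is of class $C^{d-2,\alpha}$ and tends to $|u|-r_*$ in $C^2$ as $b\to0$. This follows from the expressions for $\nabla\delta_b$ and $D^2\delta_b$ in terms of the normal and the curvatures at the nearest point \cite[Section 14.6]{GT}.

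Fix a smooth cutoff $\chi$ supported in that annulus and equal to $1$ near $r_*\Sd$. Put
$$\rho_b:=\chi\,(r_*+\delta_b)+(1-\chi)\,|u|,\qquad\psi:=\max(\eta_-\circ\rho_b,\ \eta_+\circ\rho_b).$$
The functions $\eta_\pm\circ\rho_b$ coincide with $\eta_\pm(|u|)$ outside the support of $\chi$, and tend to them in $C^2$ on it. For small $b$, they and $\psi$ are therefore strictly convex. Moreover, $\psi$ equals $\eta_-\circ\rho_b$ inside $\Sigma_b$ and $\eta_+\circ\rho_b$ outside.

The two limits of $\nabla\psi$ on $\Sigma_b$ are $\nu$ and $2\nu$, where $\nu$ is the outer unit normal. On $\Sd$, its limit is $3u$. Hence $\nabla\psi$ maps the two sides of $\Sigma_b$ homeomorphically onto disjoint bounded open sets, whose boundaries lie in $\Sd$ and in $2\,\Sd\cup3\,\Sd$, respectively. These sets must be the two components of $\mathcal X$. The density of $\nabla\psi\sharp\UU_d$ is $(\varrho/\det D^2\psi)\circ(\nabla\psi)^{-1}$. It is constant near the origin, belongs to $C^{d-4,\alpha}(\bar{\mathcal X})$, and tends uniformly to $1/\ell_d(\mathcal X)$ as $b\to0$.

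Finally, every $r\in[r_*,r_*+b]$ equals $r_*+bf(z)$ for some $z\in Z$. By \eqref{eq:walls}, the set $r\,\partial N_k$ lies inside $\Sigma_b$ for even $k$ and outside it for odd $k$. For small $b$, the radial derivative of $\psi$ is at most $4/3$ in the first case and at least $5/3$ in the second. Lemma~\ref{lem:wild} concludes the proof.
\end{proof}

We do not know whether such examples exist with $C^\infty$ densities.

\section{Some further properties of center-outward quantile contours}\label{sec3}

We close with three results which hold for every distribution and in every dimension. The first concerns the area of the contours. For a distribution supported in a convex body, it says that the contours are on average no larger than the surface of that body.

\begin{Proposition}\label{prop:area}
For almost every $r$, the contour $\Con(r)$ is countably $\Ha^{d-1}$-rectifiable and has finite $\Ha^{d-1}$-measure. For every compact convex set $W$ with nonempty interior,
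\begin{equation}\label{eq:area}
\int_0^1\Ha^{d-1}\big(\Con(r)\cap W\big)\,dr\le\Ha^{d-1}(\partial W).
\end{equation}
Equality holds when $\PP$ is uniform on $\Sd$ and $W=\cBd$.
\end{Proposition}

\begin{proof}
With the notation \eqref{eq:minty}, $\Con(r)$ is the image under $\Pi$ of the level set $\{|J|=r\}$. Almost everywhere, $S:=DJ$ is symmetric with $0\le S\le I$. Where $J\ne0$, put $\theta:=J/|J|$, so that $\nabla|J|=S\theta$.

We use the area and coarea formulas \cite[Section 3.2]{Federer}. For almost every $r$, the level set is countably $\Ha^{d-1}$-rectifiable, and so is its Lipschitz image. At $\Ha^{d-1}$-almost every point of the level set, the normal is $\nu=S\theta/|S\theta|$, and the tangential Jacobian of $\Pi$ is $|\cof(I-S)\nu|$. The matrix $\cof(I-S)S$ is positive semidefinite. Hence, with $A:=\Pi^{-1}(W)$,
$$\int_0^1\Ha^{d-1}(\Con(r)\cap W)\,dr\le\int_{A\cap\{J\ne0\}}|\cof(I-S)S\theta|\le\int_A\tr\big(\cof(I-S)S\big)=:M .$$

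For $t>0$, the map $\Pi+tJ$ is injective by \eqref{eq:mono}, and it sends $A$ into $W+t\cBd$. Also, $\Pi(A)=W$, because $\partial\varphi$ is nonempty everywhere. Expanding the determinant in the eigenvalues of $S$ gives
$$\ell_d(W+t\cBd)\ge\int_A\det(I-S+tS)\ge\int_A\det(I-S)+tM\ge\ell_d(W)+tM .$$
Letting $t\to0$ proves \eqref{eq:area}. Taking $W\supset\Reg(r_0)$ and letting $r_0\to1$ gives finiteness for almost every $r$. If $\PP$ is uniform on $\Sd$, then $\psi(u)=|u|$ and every contour is $\Sd$.
\end{proof}

The second result is a Glivenko-Cantelli theorem. Empirical contours are obtained by matching the sample optimally with a grid in $\Bd$ and interpolating by the subdifferential of a convex function \cite{HBCM}. At regular orders, they converge as parametrized surfaces. This is stronger than convergence in Hausdorff distance, which would allow an empirical curve to run back and forth along its limit.

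\begin{Proposition}\label{prop:GC}
Let $\psi_k:\Bd\to\R$ be convex. Assume that the graph of $\partial\psi_k$ carries a coupling of probability measures $\UU^{(k)}$ and $\PP^{(k)}$, which converge weakly to $\UU_d$ and $\PP$. If $r$ is a regular order of $\PP$ and $\Reg(r)\subset R\,\Bd$, then
$$\lim_{k\to\infty}\ \sup_{\xi\in R\,\Sd}\ \sup_{x\in\XX^{(k)}_r(\xi)}|x-\XX_r(\xi)|=0 .$$
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:stab} and the compactness of the sphere, it suffices to show that $\psi_k$ approaches $\psi$ on $r\cBd$. This is a known stability property (see \cite{Segers}), and we recall the argument.

The couplings are tight. Their weak limits have cyclically monotone support, and the only such coupling of $\UU_d$ and $\PP$ is the one induced by $\nabla\psi$ \cite{McCann}. Hence, for each differentiability point $v$ of $\psi$, there are $v_k\to v$ and $y_k\in\partial\psi_k(v_k)$ with $y_k\to\nabla\psi(v)$.

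Let $u_k\to u$ in $r\cBd$ and $x_k\in\partial\psi_k(u_k)$. Then $\langle x_k,v_k-u_k\rangle\le\langle y_k,v_k-u_k\rangle$. Using finitely many points $v$ whose convex hull contains $u$ in its interior, we see that $(x_k)$ is bounded. Any cluster point $x$ satisfies $\langle y-x,v-u\rangle\ge0$ for $y=\nabla\psi(v)$. By \cite[Theorem 25.6]{Rock}, the same inequality holds for all $v\in\Bd$ and $y\in\partial\psi(v)$. So $\psi-\langle x,\cdot\rangle$ is nondecreasing along the rays from $u$, which means that $x\in\partial\psi(u)$.
\end{proof}

Suppose that $d\le3$ and that the uniform distributions on the grids converge to $\UU_d$. For an i.i.d.\ sample from an arbitrary $\PP$, this convergence then holds with probability one, simultaneously for all orders outside a fixed $\Ha^{(d-1)/2}$-null set. For $d\ge4$ and the density of Theorem~\ref{th:counter}(i), no contour can be parametrized by a uniform limit of continuous maps on the sphere.

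The last result shows that this failure depends on the exact position of the center of the spheres $r\Sd$. It relies on a theorem of Fu, Pokorn\'y and Rataj \cite{FPR}, which sharpens one of Ewald, Larman and Rogers. For a convex body in $\R^{d+1}$, consider the pairs of unit vectors $(v,\nu)$ such that the face with outer normal $\nu$ contains a nondegenerate segment with direction $v$. Their theorem implies that this set of pairs has $\sigma$-finite $\Ha^{d-1}$-measure.

\begin{Proposition}\label{prop:shift}
For almost every $c\in\Bd$, and for all but countably many $r\in(0,1-|c|)$, the set $\QQ(c+r\Sd)$ is a continuous image of $\Sd$. If the contours of $\PP$ are pairwise disjoint, this set is the boundary of the topological ball $\QQ(c+r\cBd)$. In that case, moreover, $\QQ(r\Bd)$ is homeomorphic to $\Bd$ for every $r\in(0,1]$.
\end{Proposition}

\begin{proof}
Let $N$ be the set of $(u,v)\in\Bd\times\Sd$ such that $\partial\psi(u)$ contains a nondegenerate segment with direction $v$. Such a segment lifts to a segment with direction $(v,\langle u,v\rangle)$ in the face of the epigraph of $\varphi$ with outer normal $(u,-1)$. Applying the quoted theorem to bounded truncations of the epigraph, we find that $N$ has $\sigma$-finite $\Ha^{d-1}$-measure. Hence $N\times\R$ has $\sigma$-finite $\Ha^d$-measure.

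The map $(u,v,t)\mapsto u+tv$ is locally Lipschitz. By Eilenberg's inequality \cite[2.10.25]{Federer}, almost every $c$ has only countably many preimages in $N\times\R$. For such $c$, the function $\psi(c+\cdot)$ has only countably many critical ranks. Lemma~\ref{lem:param}, applied to this function, gives the first two claims.

Finally, $r\Bd$ is an increasing union of balls $c+s\,\Bd$ to which the second claim applies. So $\QQ(r\Bd)$ is an increasing union of open sets homeomorphic to $\Bd$. By \cite{Brown2}, such a union is itself homeomorphic to $\Bd$.
\end{proof}

\end{document}
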